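# Adaptive Variance Reduction in an Unknown Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced (VR) methods can minimize an average of $n$ smooth convex functions over a known compact convex set $\mathcal X\subset\mathbb R^d$ without knowing the smoothness constant. We ask whether they can also do without the norm, as per-coordinate and full-matrix AdaGrad aim to do. Suppose that every component is convex and 1-smooth on $\mathbb R^d$ in an unknown norm $\|x\|_A=\sqrt{x^\top Ax}$. Let $V$ be the squared diameter of $\mathcal X$ in this norm, and let $\kappa=V/\epsilon$. When $A$ is known, $\tilde O(n+\sqrt{n\kappa})$ gradient evaluations give expected error $\epsilon$.

We determine the randomized oracle complexity for unknown $A$, in the worst case over $\mathcal X$ and up to factors polylogarithmic in $n$, $d$ and $\kappa$. If the output must lie in $\mathcal X$, the complexity is $n+\kappa$, for both diagonal and general $A$. It is attained by a Frank–Wolfe method that uses no norm. If $\mathcal X$ is only promised to contain a global minimizer and the output is unrestricted, the complexity remains $n+\kappa$ for general $A$, but drops to $n+\min\{\kappa,\sqrt n\,\kappa^{3/4}\}$ for diagonal $A$. For a single function, the optimal error in this last case after $k$ gradients is $V/k^{4/3}$, up to logarithms. The lower bounds hold in dimension polynomial in $\kappa$ and allow queries anywhere in $\mathbb R^d$.

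## 1 Introduction

**Table 1.** Gradient evaluations for expected error $\epsilon$, with $\kappa=V/\epsilon$. The lower bounds are for worst-case $\mathcal X$.

| Result | Knowledge of $A$ | Role of $\mathcal X$ | Complexity |
|---|---|---|---|
| AdaVRAE [LNEN22] | known up to scale | constraint | $O(n\log\log n+\sqrt{n\kappa})$ |
| SVRF [HL16] | none | constraint | $\tilde O(n+\kappa^2)$ |
| Sarah Frank–Wolfe [BDG24] | none | constraint | $\tilde O(n+\sqrt n\,\kappa)$ |
| **Theorem 2.1** | none | constraint or promise | $\tilde O(n+\kappa)$ |
| **Theorem 2.4(a)** | diagonal | constraint | $\Omega(n+\kappa)$ |
| **Theorem 2.4(b)** | none | promise | $\Omega(n+\kappa)$ |
| **Theorems 2.1 and 2.3** | diagonal | promise | $\tilde O(n+\min\{\kappa,\sqrt n\,\kappa^{3/4}\})$ |
| **Theorem 2.4(c)** | diagonal | promise | $\Omega(n+\min\{\kappa,\sqrt n\,\kappa^{3/4}\})$ |

We study the minimization of
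$$F(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where the $f_i$ are convex and smooth and a compact convex set $\mathcal X$ is given. Let $\beta$ be the smoothness constant and $D$ the diameter of $\mathcal X$. Liu, Nguyen, Ene and Nguyen [LNEN22] showed that the nearly optimal complexity $O(n\log\log n+\sqrt{n\beta D^2/\epsilon})$ can be reached without knowing $\beta$. They remark that their analysis also works in any given norm $\|\cdot\|_A$.

That remark leaves the user to choose $A$, and the choice matters. A linear change of variables does not change the problem, but it can change $\beta D^2$ by an arbitrarily large factor. AdaGrad was introduced to learn this geometry [MS10, DHS11]. Its diagonal accelerated versions, however, measure $\mathcal X$ by a bounding box [ENV21], which can inflate the squared diameter by a factor $d$. This leads to our question: *how close can one algorithm come to the accelerated VR rate in the best norm for the problem at hand?*

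The answer depends on a second distinction drawn in [LNEN22]. The set $\mathcal X$ may be a constraint. Alternatively, the problem may be unconstrained, with $\mathcal X$ serving only as a promise about where a minimizer lies. The two settings have the same rate when only a scalar is unknown. We show that they differ polynomially when the per-coordinate scales are unknown.

**Our contributions:** We determine the worst-case complexity, up to logarithms, in all four combinations of diagonal or general $A$ with constraint or promise.

1. *Variance reduction needs no norm.* A Frank–Wolfe method with a dyadic gradient estimator uses $\tilde O(n+\kappa)$ gradients, simultaneously for all $A$. The best earlier bound we know for such a method is $\tilde O(n+\sqrt n\,\kappa)$.
2. *Part of the acceleration survives per-coordinate adaptivity.* For diagonal $A$ and every promise set, a second method uses $\tilde O(\sqrt n\,\kappa^{3/4})$ gradients when $\kappa\ge n^2$.
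3. *Both rates are optimal.* We give matching lower bounds for all randomized algorithms. In particular, the exponent $3/4$ is exact.

We count oracle calls. Auxiliary problems that do not involve the $f_i$ are assumed to be solved exactly.

### 1.1 Related work

**Variance reduced and adaptive methods:** In a known norm, SVRG-type methods [JZ13, AY16] use $\tilde O(n+\kappa)$ gradients. Accelerated methods [All17, SJM20] use $\tilde O(n+\sqrt{n\kappa})$, which is optimal up to logarithms [WS16]. AdaSVRG [DVB+21] and the methods of [BK23] combine variance reduction with AdaGrad. The accelerated methods of [LNEN22, RJS24] learn a scalar step size in a given norm.

**Learning the geometry:** McMahan and Streeter [MS10] compete with the best quadratic regularizer on special sets, such as boxes and $\ell_p$ balls. For one strongly convex function, multidimensional backtracking [KPSH23] attains the unaccelerated rate of the best diagonal preconditioner up to a factor of order $\sqrt d$. Related problems for a single function are studied in [GCYU24, TPKO26], and linear systems in [JLM+23]. We assume no strong convexity and allow only polylogarithmic dependence on $d$.

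**Frank–Wolfe methods:** The Frank–Wolfe method uses no norm and needs $O(\kappa)$ full gradients [Jag13]. The VR variants in Table 1 also use no norm, so their Euclidean analyses apply to every $A$. Conditional gradient sliding [LZ16] saves gradients but must be given the norm. Guzmán and Nemirovski [GN15] show that the Frank–Wolfe rate is nearly optimal for $\ell_\infty$-smooth functions on a cube. Our hard instances are Euclidean and become easier once $A$ is revealed.

### 1.2 Notation and problem setup

Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the standard Euclidean norm. Absolute values, powers and inequalities of vectors are taken coordinatewise, and $0/0=0$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$, $d$ and $\kappa$.

A differentiable convex function $f:\mathbb R^d\to\mathbb R$ is *$A$-smooth*, for $A\succ0$, if
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_A^2\qquad\text{for all }x,y\in\mathbb R^d.$$
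We assume that all $f_i$ are convex and $A$-smooth for a common unknown $A$. We write
$$\|g\|_*=\|g\|_{A^{-1}},\qquad V=V(A)=\max_{x,y\in\mathcal X}\|x-y\|_A^2,\qquad \kappa=V/\epsilon\ge20 .$$
For $A=\beta I$ this gives $V=\beta D^2$.

An algorithm knows $n$ and $\mathcal X$. A query $(i,x)\in[n]\times\mathbb R^d$ returns $f_i(x)$ and $\nabla f_i(x)$. The error of an output $\hat x$ is $F(\hat x)-F(x^*)$, where $x^*$ minimizes $F$ over $\mathcal X$. There are two settings.

- **Constraint.** The output must lie in $\mathcal X$.
- **Promise.** The point $x^*$ also minimizes $F$ over $\mathbb R^d$, and the output may be any point.

Let $\mathcal D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. The standard inequality for smooth convex functions [Nes04, Theorem 2.1.5], applied to each $f_i$ and averaged, gives
$$\|\nabla F(x)-\nabla F(y)\|_*^2\le\Xi(x,y):=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\le2\mathcal D(x,y)\le\|x-y\|_A^2. \tag{1}$$
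Ties in our algorithms are broken by a fixed rule.

## 2 Our algorithms and convergence guarantees

Algorithm 1 takes Frank–Wolfe steps. Its gradient estimate at time $t$ corrects the estimate at time $t-b(t)$, where $b(t)$ is the largest power of two dividing $t$. Nested estimators appear in [ZXG18], and a binary-tree estimator for Frank–Wolfe appears in [AFKT21]. What we add is a proof that a correction across $b$ steps needs only about $b$ samples. Smoothness alone would require $b^2$.

---

**Algorithm 1 (DyadicVR).** Input: an integer $\ell\ge4$. Set $k=2^\ell$, $\alpha=2\ell/k$ and $S=\lceil\log_2\ell\rceil$.

1. Pick any $\bar x\in\mathcal X$ and let $u^{(0)}\in\arg\min_{w\in\mathcal X}\langle\nabla F(\bar x),w\rangle$.
2. For $s=1,\dots,S$:
   - Set $x_0=u^{(s-1)}$ and $g_0=\nabla F(x_0)$.
   - For $t=1,\dots,k$:
     - Let $w_t\in\arg\min_{w\in\mathcal X}\langle g_{t-1},w\rangle$ and $x_t=(1-\alpha)x_{t-1}+\alpha w_t$.
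     - If $t<k$, let $b=b(t)$, draw a list $I_t$ of $\ell b$ independent uniform indices, and set
       $$g_t=g_{t-b}+\frac1{\ell b}\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-b})\big).$$
   - Choose $u^{(s)}$ uniformly among $x_{k/2},\dots,x_{k-1}$.
3. Return $u^{(S)}$.

---

**Theorem 2.1** (Convergence of DyadicVR). *Let $\mathcal X$ be compact and convex, and let the $f_i$ be convex and $A$-smooth for some $A\succ0$. Algorithm 1 makes at most $n+S(n+\ell^2k)$ queries and returns $u^{(S)}\in\mathcal X$ with*
$$\mathbb E\big[F(u^{(S)})-F(x^*)\big]\le\frac{1600\,\ell\,V}{k}.$$
*Thus expected error $\epsilon$ takes $O\big((n+\kappa\log^3\kappa)\log\log\kappa\big)$ queries and $O(\kappa\log\kappa\log\log\kappa)$ linear minimizations over $\mathcal X$.*

To go faster for diagonal $A$, we first treat boxes. Algorithm 2 is a per-coordinate, restarted version of AdaVRAE. Its extra-gradient steps and its averaging with the checkpoint are those of [LNEN22]. It also returns an averaged gradient, which will serve as a dual certificate.

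---

**Algorithm 2 (BoxVRAE).** Input: a box $\mathcal B=\prod_j[-r_j,r_j]$ with $r>0$, a continuous convex function $h$ on $\mathcal B$, and an integer $S\ge4$. Set $\tau=S/2$.

1. Let $u\in\arg\min_{w\in\mathcal B}\{\langle\nabla F(0),w\rangle+h(w)\}$.
2. Repeat for $\lceil\log_2(nS^2)\rceil+1$ rounds:
   - Set $\bar x_0=z_0=u$, $g_0=\nabla F(u)$ and $\Gamma_0=0$.
   - For $e=0,\dots,S-1$, set $u_e=\bar x_{en}$ and compute $\nabla F(u_e)$. Then for $l=1,\dots,n$, with $t=en+l$:
     - $x_t\in\arg\min_{x\in\mathcal B}\{\langle g_{t-1},x\rangle+h(x)+\frac12\|x-z_{t-1}\|^2_{\Gamma_{t-1}}\}$.
     - $B_t=n(S+e-\tau)+(l-1)(1+\tau)$ and $\bar x_t=\dfrac{B_t\bar x_{t-1}+x_t+\tau u_e}{B_t+1+\tau}$.
     - $g_t=\nabla f_i(\bar x_t)-\nabla f_i(u_e)+\nabla F(u_e)$, for a fresh uniform index $i$.
     - $\Gamma_t$ is diagonal, with entries $\Gamma_{t,j}=r_j^{-1}\big(\sum_{t'=1}^t(g_{t',j}-g_{t'-1,j})^2\big)^{1/2}$.
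     - $z_t\in\arg\min_{z\in\mathcal B}\{\langle g_t,z\rangle+h(z)+\frac12\|z-z_{t-1}\|^2_{\Gamma_{t-1}}+\frac12\|z-x_t\|^2_{\Gamma_t-\Gamma_{t-1}}\}$.
   - Set $u=\bar x_{nS}$ and $\bar g=\frac1{nS}\sum_{t=1}^{nS}g_t$.
3. Return $(u,\bar g)$.

---

**Proposition 2.2** (Convergence on a box). *Let the $f_i$ be convex and $A$-smooth with $A$ diagonal. Put $h^*(g)=\max_{w\in\mathcal B}\{\langle g,w\rangle-h(w)\}$ and $\varepsilon=217\|r\|_A^2/(nS^2)$. Algorithm 2 makes $O(nS\log(nS))$ queries. For every fixed $y\in\mathbb R^d$,*
$$\mathbb E\Big[F(u)+h(u)+h^*(-\bar g)+\langle\bar g,y\rangle-F(y)+\tfrac14\|\bar g-\nabla F(y)\|_*^2\Big]\le\varepsilon. \tag{2}$$
*Moreover, $\mathbb E[(F+h)(u)]-\min_{\mathcal B}(F+h)\le\varepsilon$ and $\mathbb E\|\bar g-\nabla F(u)\|_*^2\le6\varepsilon$.*

Algorithm 3 reduces an arbitrary promise set to a sequence of boxes. Translate so that $0\in\mathcal X$. Fix at zero the coordinates that vanish on $\mathcal X$, and rescale the others so that $\max_{x\in\mathcal X}|x_j|=1$. This preserves $V$, the promise and the diagonal form of $A$. Put $p=\lceil\log_2d\rceil+4$ and $q=p/(p-1)$. For $c,\sigma\ge0$ define
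$$\mathcal N(c)=\max_{x\in\mathcal X}\langle c,|x|\rangle,\qquad\psi(w,\sigma)=\frac1q\sum_j\sigma_j|w_j|^q,\qquad\Phi(Y,\sigma)=\frac1p\sum_j\sigma_j\Big(\frac{|Y_j|}{\sigma_j}\Big)^p .$$
We use $\Phi$ only when $\sigma_j=0$ implies $Y_j=0$. In that case $\Phi(Y,\sigma)=\max_w\{\langle Y,w\rangle-\psi(w,\sigma)\}$, and the maximum is attained with $|w_j|=(|Y_j|/\sigma_j)^{p-1}$.

---

**Algorithm 3 (AdaBox).** Input: an integer $T\ge1$. Set $S=\max\{4,\lceil\sqrt{T/n}\rceil\}$, $a_s=s/2$, $W_s=s(s+1)/4$ and $x_0=Y_0=\sigma_0=0$.

For $s=1,\dots,T$:

1. Set $r_j=\big(|Y_{s-1,j}|/\sigma_{s-1,j}+1/p\big)^{p-1}$ for each $j$.
2. Let $(w_s,v_s)$ be the output of Algorithm 2 with radii $r$, parameter $S$,
   $$\text{components }\ w\mapsto W_s f_i\Big(\frac{W_{s-1}x_{s-1}+a_sw}{W_s}\Big),\qquad h(w)=\psi(w,\sigma_{s-1})-\langle Y_{s-1},w\rangle .$$
3. Set $x_s=(W_{s-1}x_{s-1}+a_sw_s)/W_s$ and $Y_s=Y_{s-1}-v_s$.
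4. If $p|v_{s,j}|>\sigma_{s-1,j}$, say that coordinate $j$ *jumps* and set $\sigma'_{s,j}=4p|v_{s,j}|$. Otherwise set $\sigma'_{s,j}=\sigma_{s-1,j}$.
5. Let $c_s\in\arg\min_{c\ge0}\{\Phi(Y_s,\sigma'_s+c)+\mathcal N(c)/q\}$ and $\sigma_s=\sigma'_s+c_s$.

Return $x_T$.

---

The outer loop is an inexact accelerated proximal method in the spirit of [MS13, DN20]. The potential comes from $p$-norm algorithms [Gen03]. Multiplicative growth in each coordinate and implicit steps have both been used in parameter-free online learning [CO18, CCO22]. Step 5 makes no queries, but it may be computationally hard for some sets $\mathcal X$.

**Theorem 2.3** (Convergence of AdaBox). *Let the $f_i$ be convex and $A$-smooth with $A$ diagonal. Let the compact convex set $\mathcal X$ contain a minimizer $x^*$ of $F$ over $\mathbb R^d$. Algorithm 3 makes $O\big((nT+\sqrt n\,T^{3/2})\log(2nT)\big)$ queries and returns $x_T\in\mathbb R^d$ with*
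$$\mathbb E\big[F(x_T)-F(x^*)\big]=O\Big(\frac{V\log^4(2d)}{T^2}\Big).$$
*Thus expected error $\epsilon$ takes $\tilde O(n\sqrt\kappa+\sqrt n\,\kappa^{3/4})$ queries.*

Neither Algorithm 1 nor Algorithm 3 is given $A$, $V$ or $\epsilon$. Their only parameter is a budget. The lower bounds below hold even for algorithms that are given $V$ and $\epsilon$.

**Theorem 2.4** (Lower bounds). *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $V>0$ and $\kappa=V/\epsilon\ge20$. Consider any of these cases:*

- *(a) the constraint setting with diagonal $A$, and $Q=c(n+\kappa)$;*
- *(b) the promise setting with general $A$, and $Q=c(n+\kappa)$;*
- *(c) the promise setting with diagonal $A$, and $Q=c\big(n+\min\{\kappa,\sqrt n\,\kappa^{3/4}\}\big)$.*

*There is a polytope $\mathcal X\subset\mathbb R^d$, with $d\le\kappa^C$, on which every randomized algorithm making at most $Q$ queries has expected error greater than $\epsilon$ for some instance of that case with $V(A)\le V$.*

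If $\kappa\ge n^2$, then $n\sqrt\kappa\le\sqrt n\,\kappa^{3/4}\le\kappa$. If $\kappa<n^2$, then $\kappa<\sqrt n\,\kappa^{3/4}$. Hence Theorems 2.1 and 2.3 together match (c). Theorem 2.1 matches (a) and (b), and (a) also covers general $A$ with a constraint.

**Comparison to AdaVRAE:** An unknown scalar costs only a constant factor [LNEN22]. On a box, an unknown diagonal costs only logarithms, by Proposition 2.2. On general sets the cost is polynomial. For $n=1$, the optimal error after $k$ gradients is $V/k^2$ when the norm is known. Up to logarithms, it is $V/k^{4/3}$ for an unknown diagonal norm with a promise, and $V/k$ in the other three cases.

### 2.1 Analysis outline

For Algorithm 1, inequality (1) bounds the variance of a correction by a Bregman divergence. Across $b$ Frank–Wolfe steps this divergence is roughly $\alpha b$ times the Frank–Wolfe gap. The gaps are small on average, so the variance grows only linearly in $b$.

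Algorithm 3 keeps the $A$-radius of every box within $O(\sqrt V)$, for all diagonal $A$ at once. A box restricts the proximal step only in coordinates that jump. A jump forces a recent change in the gradient, and smoothness pays for such changes. The resulting error is
$$\tilde O\Big(\frac V{T^2}+\frac V{TnS^2}\Big)\quad\text{after}\quad\tilde O(TnS)\ \text{queries}.$$
Taking $T\approx\sqrt\kappa$ and $nS^2\approx T$ gives the exponent $3/4$.

In the lower bounds, the difficulty is that the known set must contain every possible solution and still be small in every possible norm. We index the instances by paths in a tree of depth $T$. Each node owns a block of coordinates. The next edge of the path splits that block into a half used by the solution and a half with curvature $T$ times larger. The solution of another instance meets the stiff coordinates essentially only at the node where the two paths separate, so $V=O(1)$. For $n\le T$, the stiff coordinates hide each split for about $\sqrt{nT}$ queries. With $\epsilon\approx T^{-2}$, the total is $T\sqrt{nT}\approx\sqrt n\,\kappa^{3/4}$.

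## References

- [AFKT21] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
- [All17] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
- [AY16] Z. Allen-Zhu, Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. ICML, 2016.
- [BDG24] A. Beznosikov, D. Dobre, G. Gidel. Sarah Frank–Wolfe: methods for constrained optimization with best rates and practical features. ICML, 2024.
- [BK23] B. Batardière, J. Kwon. Finite-sum optimization: adaptivity to smoothness and loopless variance reduction. arXiv:2307.12615.
- [CCO22] K. Chen, A. Cutkosky, F. Orabona. Implicit parameter-free online learning with truncated linear models. ALT, 2022.
- [CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
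- [DHS11] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- [DN20] N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J. Optim., 2020.
- [DVB+21] B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, S. Lacoste-Julien. SVRG meets AdaGrad: painless variance reduction. arXiv:2102.09645.
- [ENV21] A. Ene, H. L. Nguyen, A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. AAAI, 2021.
- [GCYU24] W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803.
- [Gen03] C. Gentile. The robustness of the $p$-norm algorithms. Machine Learning, 2003.
- [GN15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- [HL16] E. Hazan, H. Luo. Variance-reduced and projection-free stochastic optimization. ICML, 2016.
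- [Jag13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
- [JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
- [JZ13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- [KPSH23] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.
- [LNEN22] Z. Liu, T. D. Nguyen, A. Ene, H. L. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302.
- [LZ16] G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. SIAM J. Optim., 2016.
- [MS10] H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
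- [MS13] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [NW94] N. Nisan, A. Wigderson. Hardness vs randomness. JCSS, 1994.
- [RJS24] A. Rodomanov, X. Jiang, S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction. arXiv:2406.06398.
- [SJM20] C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281.
- [TPKO26] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.
- [WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- [ZXG18] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

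## A Analysis of Algorithm 1

Let $G(x)=\max_{w\in\mathcal X}\langle\nabla F(x),x-w\rangle$ be the Frank–Wolfe gap. By convexity, $0\le F(x)-F(x^*)\le G(x)$ on $\mathcal X$. Fix an epoch and condition on its starting point. Write
$$G_t=G(x_t),\qquad\Delta_t=F(x_t)-F(x^*),\qquad e_t=g_t-\nabla F(x_t),$$
$$\eta_t=\sqrt V\|e_t\|_*+\frac{\alpha V}2,\qquad H=\alpha\sum_{t=0}^{k-1}\eta_t .$$
For $t<0$, set $x_t=x_0$, $G_t=G_0$ and $\eta_t=0$. Note that $\alpha k=2\ell$ and $\alpha\le1$.

### A.1 Single iteration progress

**Lemma A.1.** *For $0\le t<k$,*
$$\Delta_{t+1}\le\Delta_t-\alpha G_t+\alpha\eta_t. \tag{3}$$
*Consequently $\alpha\sum_{t=0}^{k-1}G_t\le G_0+H$. Also, for all integers $r\le t$ with $0\le t\le k$,*
$$\mathcal D(x_t,x_r)\le\alpha\sum_{j=r}^{t-1}\eta_j+\alpha(t-r)G_r. \tag{4}$$

*Proof.* For any $w\in\mathcal X$, the choice of $w_{t+1}$ gives
$$\langle\nabla F(x_t),w_{t+1}-w\rangle\le\langle e_t,w-w_{t+1}\rangle\le\sqrt V\|e_t\|_* .$$
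Hence $\langle\nabla F(x_t),w_{t+1}-x_t\rangle\le-G_t+\sqrt V\|e_t\|_*$, and smoothness gives (3). Summing (3) and using $\Delta_0\le G_0$ gives the second claim.

For $r\ge0$ we can write $x_t=x_r+\vartheta(\bar w-x_r)$, with $\bar w\in\mathcal X$ and $\vartheta=1-(1-\alpha)^{t-r}\le\alpha(t-r)$. Thus $\mathcal D(x_t,x_r)\le\Delta_t-\Delta_r+\vartheta G_r$. Now (4) follows from (3), since gaps are nonnegative. The case $r<0$ follows from the case $r=0$. ∎

### A.2 Bound for the residual term

**Lemma A.2.** *For each $b\in\{1,2,4,\dots,k/2\}$,*
$$\sum_{0<t<k:\ b(t)=b}\Xi(x_t,x_{t-b})\le20H+24\ell G_0 .$$

*Proof.* Let $b(t)=b$ and $t-2b\le r<t-b$. By the triangle inequality, (1) and (4),
$$\Xi(x_t,x_{t-b})\le4\mathcal D(x_t,x_r)+4\mathcal D(x_{t-b},x_r)\le8\alpha\sum_{j=t-2b}^{t-1}\eta_j+12\alpha bG_r .$$
Averaging over the $b$ values of $r$ gives
$$\Xi(x_t,x_{t-b})\le\alpha\sum_{j=t-2b}^{t-1}(8\eta_j+12G_j).$$
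The times $t$ are odd multiples of $b$, so the windows $[t-2b,t)$ are disjoint subsets of $[-k/2,k)$. By Lemma A.1, the total is at most $8H+12(G_0+H)+6\alpha kG_0\le20H+24\ell G_0$. ∎

**Lemma A.3.** *The average $\bar\eta=\frac1k\sum_{t=0}^{k-1}\mathbb E\eta_t$ satisfies $\bar\eta\le21\alpha V+7\sqrt{\alpha VG_0}$.*

*Proof.* Put $\zeta_t=e_t-e_{t-b(t)}$. The point $x_t$ is determined before $I_t$ is drawn. Given the past, $\zeta_t$ therefore has mean zero and second moment at most $\Xi(x_t,x_{t-b(t)})/(\ell b(t))$.

Each $e_{t'}$ is the sum of those $\zeta_t$ for which $t\le t'<t+b(t)$. By orthogonality and Lemma A.2, applied to the $\ell$ values of $b$,
$$\sum_{t=0}^{k-1}\mathbb E\|e_t\|_*^2=\sum_{t=1}^{k-1}b(t)\,\mathbb E\|\zeta_t\|_*^2\le20\,\mathbb EH+24\ell G_0=\alpha k(20\bar\eta+12G_0).$$
The Cauchy–Schwarz and Young inequalities now give
$$\bar\eta\le\frac{\alpha V}2+\sqrt{\alpha V(20\bar\eta+12G_0)}\le\frac{\alpha V}2+\frac{\bar\eta}2+10\alpha V+\sqrt{12\alpha VG_0}.$$
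Rearranging proves the claim. ∎

### A.3 Putting all together

*Proof of Theorem 2.1.* Since $\Delta_t\le G_t$, inequality (3) gives $\Delta_{k/2}\le e^{-\ell}G_0+\alpha\sum_{t=0}^{k/2-1}\eta_t$. Summing (3) over the second half of the epoch then gives
$$\alpha\sum_{t=k/2}^{k-1}G_t\le e^{-\ell}G_0+H .$$
Divide by $\alpha k/2=\ell$ and use $\ell e^\ell\ge13k$, which holds for $\ell\ge4$. The expected gap of the next checkpoint is then at most $G_0/(13k)+2\bar\eta$.

We may assume $V>0$. Let $\gamma_s=\mathbb E\,G(u^{(s)})/(\alpha V)$. Lemma A.3 and Jensen's inequality give
$$\gamma_{s+1}\le\frac{\gamma_s}{13k}+42+14\sqrt{\gamma_s}.$$
By the initialization and (1),
$$G(u^{(0)})\le\max_{w\in\mathcal X}\langle\nabla F(u^{(0)})-\nabla F(\bar x),u^{(0)}-w\rangle\le V,$$
so $\gamma_0\le k$. By induction, $\gamma_s\le400k^{2^{-s}}$: the recursion bounds $\gamma_{s+1}$ by $31+42+280k^{2^{-s-1}}$.

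Since $k^{2^{-S}}\le2$, we obtain $\mathbb E\,G(u^{(S)})\le800\alpha V=1600\ell V/k$. Finally, $\sum_{t=1}^{k-1}b(t)=\ell k/2$, so an epoch costs $n+\ell^2k$ queries. ∎

## B Analysis of Algorithm 2

Let $P=F+h$ and $R=\|r\|_A$, and let $w^*$ minimize $P$ on $\mathcal B$. We first fix one round and condition on its starting point $u_0$. Sums run over $t=1,\dots,nS$, and $u_S=\bar x_{nS}$. Both lemmas adapt arguments from [LNEN22].

### B.1 Bound for the residual term

**Lemma B.1.** *For every realization of the round,*
$$\sum_t\big(\langle g_t,x_t\rangle+h(x_t)\big)+nS\,h^*(-\bar g)\le3R\Big(\sum_t\|g_t-g_{t-1}\|_*^2\Big)^{1/2}.$$

*Proof.* Fix $w\in\mathcal B$ and write $\Gamma'_t=\Gamma_t-\Gamma_{t-1}$. The optimality conditions for $x_t$ and $z_t$ give
$$\langle g_{t-1},x_t-z_t\rangle+h(x_t)-h(z_t)\le\tfrac12\|z_t-z_{t-1}\|^2_{\Gamma_{t-1}}-\tfrac12\|z_t-x_t\|^2_{\Gamma_{t-1}},$$
$$\begin{aligned}\langle g_t,z_t-w\rangle+h(z_t)-h(w)\le{}&\tfrac12\|w-z_{t-1}\|^2_{\Gamma_{t-1}}-\tfrac12\|w-z_t\|^2_{\Gamma_t}+\tfrac12\|w-x_t\|^2_{\Gamma'_t}\\&-\tfrac12\|z_t-z_{t-1}\|^2_{\Gamma_{t-1}}-\tfrac12\|z_t-x_t\|^2_{\Gamma'_t}.\end{aligned}$$
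Add these, sum over $t$, and use $\Gamma_0=0$. We find that $\sum_t(\langle g_t,x_t-w\rangle+h(x_t)-h(w))$ is at most
$$\sum_t\Big(\tfrac12\|w-x_t\|^2_{\Gamma'_t}+\langle g_t-g_{t-1},x_t-z_t\rangle-\tfrac12\|x_t-z_t\|^2_{\Gamma_t}\Big).$$
The first term of the summand is at most $2\sum_jr_j^2\Gamma'_{t,j}$. The other two together are at most
$$\sum_j\frac{(g_{t,j}-g_{t-1,j})^2}{2\Gamma_{t,j}}=\sum_jr_j^2\,\frac{\Gamma_{t,j}^2-\Gamma_{t-1,j}^2}{2\Gamma_{t,j}}\le\sum_jr_j^2\Gamma'_{t,j}.$$
The total is therefore at most $3\sum_jr_j\big(\sum_t(g_{t,j}-g_{t-1,j})^2\big)^{1/2}$. Apply Cauchy–Schwarz with the weights $A_{jj}$, and maximize over $w$. ∎

### B.2 Single round progress and final output

**Lemma B.2.** *For every fixed $y\in\mathbb R^d$,*
$$\mathbb E\Big[2P(u_S)-P(u_0)+h^*(-\bar g)+\langle\bar g,y\rangle-F(y)+\tfrac14\|\bar g-\nabla F(y)\|_*^2\Big]\le\frac{108R^2}{nS^2}.$$

*Proof.* Write $\nabla_t=\nabla F(\bar x_t)$. Expand $F(\bar x_{t-1})$, $F(u_e)$ and $F(y)$ around $\bar x_t$, with weights $B_t$, $\tau$ and $1$. Using also the convexity of $h$, we get
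$$\begin{aligned}&(B_t+1+\tau)P(\bar x_t)-B_tP(\bar x_{t-1})-\tau P(u_e)-F(y)\\&\quad\le\langle\nabla_t,x_t-y\rangle+h(x_t)-B_t\mathcal D(\bar x_{t-1},\bar x_t)-\tau\mathcal D(u_e,\bar x_t)-\mathcal D(y,\bar x_t).\end{aligned}$$
Over epoch $e$, the terms involving $P$ sum to $n(S+e+1)P(u_{e+1})-n(S+e)P(u_e)$. Also $B_t\ge nS/2\ge\tau$. Put
$$Z=\mathbb E\sum_t\big(\mathcal D(\bar x_{t-1},\bar x_t)+\mathcal D(u_e,\bar x_t)\big),$$
where $e$ is the epoch of step $t$. The point $x_t$ is determined before $g_t$ is sampled, so we may replace $\nabla_t$ by $g_t$ in expectation. This gives
$$nS\,\mathbb E\big[2P(u_S)-P(u_0)+\langle\bar g,y\rangle-F(y)\big]\le\mathbb E\sum_t\big(\langle g_t,x_t\rangle+h(x_t)-\mathcal D(y,\bar x_t)\big)-\tau Z. \tag{5}$$

By (1), $\mathbb E\|g_t-\nabla_t\|_*^2\le2\mathbb E\,\mathcal D(u_e,\bar x_t)$ and $\|\nabla_t-\nabla_{t-1}\|_*^2\le2\mathcal D(\bar x_{t-1},\bar x_t)$. Since $g_0=\nabla_0$, it follows that $\mathbb E\sum_t\|g_t-g_{t-1}\|_*^2\le12Z$. The right side of Lemma B.1 thus has expectation at most
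$$3R\sqrt{12Z}\le\frac\tau2Z+\frac{108R^2}S .$$
Since $\tau/2\ge1$, inequality (1) also gives
$$\frac\tau2Z+\mathbb E\sum_t\mathcal D(y,\bar x_t)\ge\frac12\mathbb E\sum_t\big(\|g_t-\nabla_t\|_*^2+\|\nabla_t-\nabla F(y)\|_*^2\big)\ge\frac{nS}4\mathbb E\|\bar g-\nabla F(y)\|_*^2 .$$
Substitute both bounds into (5) and divide by $nS$. ∎

*Proof of Proposition 2.2.* By definition,
$$h^*(-\bar g)+\langle\bar g,w^*\rangle\ge-h(w^*). \tag{6}$$
Lemma B.2 with $y=w^*$ therefore shows that a round turns an error $\Delta$ into an expected error of at most $\frac12\big(\Delta+108R^2/(nS^2)\big)$. By smoothness and convexity, the initial error is at most $R^2/2$. Before the last round, the expected error is thus at most $109R^2/(nS^2)$.

In the last round, $P(u_S)\le[2P(u_S)-P(u_0)]+[P(u_0)-P(w^*)]$. Lemma B.2 now gives (2). Taking $y=w^*$ in (2) and using (6),
$$\mathbb E\big[P(u)-P(w^*)+\tfrac14\|\bar g-\nabla F(w^*)\|_*^2\big]\le\varepsilon .$$
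The optimality of $w^*$ and (1) give $P(u)-P(w^*)\ge\mathcal D(u,w^*)\ge\frac12\|\nabla F(u)-\nabla F(w^*)\|_*^2$. The remaining claims follow, using $(a+b)^2\le6(a^2/2+b^2/4)$. Each round costs $O(nS)$ queries. ∎

## C Analysis of Algorithm 3

### C.1 The size of the boxes

Let $\mathcal K=\{z\ge0:\langle c,z\rangle\le\mathcal N(c)\text{ for all }c\ge0\}$. It has three properties.

- It lies in $[0,1]^d$, because $\mathcal N$ equals 1 on each standard basis vector.
- It contains $|x^*|$. It also contains $\mathbf 1/d$, because $\mathcal N(c)\ge\max_jc_j$.
- Every $z\in\mathcal K$ has $\|z\|_A\le\sqrt V$. Indeed, $A$ is diagonal and $0\in\mathcal X$, so $\|z\|_A^2\le\mathcal N(Az)\le\|z\|_A\sqrt V$.

**Lemma C.1.** *Let $\theta_{s,j}=|Y_{s,j}|/\sigma_{s,j}$. For every $s$, we have $\theta_s^p\in\mathcal K$ and $|Y_s|\le\sigma_s$. Every box used by the algorithm has $\|r\|_A\le220\sqrt V$.*

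*Proof.* The first two claims hold for $s=0$. Let $s\ge1$. If $\sigma'_{s,j}=0$, then $v_{1,j}=\dots=v_{s,j}=0$, so $Y_{s,j}=0$. The objective in step 5 is therefore finite and continuous. It is also coercive, so $c_s$ exists.

Perturb $c_s$ in a direction $c\ge0$. We have $\partial\Phi/\partial\sigma_j=-\theta_{s,j}^p/q$ at $(Y_s,\sigma_s)$, and $\mathcal N$ is sublinear. Optimality thus gives $\langle c,\theta_s^p\rangle\le\mathcal N(c)$. So $\theta_s^p\in\mathcal K$, which implies $|Y_s|\le\sigma_s$.

For a number $\theta\ge1/4$, we have $(\theta+1/p)^{p-1}\le e^4\theta^{p-1}\le219\theta^p$. For $0\le\theta<1/4$, we have $(\theta+1/p)^{p-1}\le2^{1-p}\le1/d$. Hence $r\le219\theta_{s-1}^p+\mathbf 1/d$ at step $s$, and the norm bound follows. ∎

### C.2 Single iteration progress

Write $\Delta_s=F(x_s)-F(x^*)$ and $\Phi_s=\Phi(Y_s,\sigma_s)$. With $\mathcal B_s$ the box of step $s$, put
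$$\tilde\Phi_s=\max_{w\in\mathcal B_s}\{\langle Y_s,w\rangle-\psi(w,\sigma_{s-1})\}.$$
Let $g_0=0$, $g_s=v_s/a_s$ and $\delta_s=a_s(g_s-g_{s-1})$. Finally, let $\varepsilon=217\cdot220^2V/(nS^2)$.

**Lemma C.2.** *For every $s\ge1$,*
$$\mathbb E\Big[W_s\Delta_s-W_{s-1}\Delta_{s-1}+\tilde\Phi_s-\Phi_{s-1}+\langle v_s,x^*\rangle+\tfrac1{24}\|\delta_s\|_*^2\Big]\le3\varepsilon .$$

*Proof.* The components passed to Algorithm 2 are $A$-smooth, because $a_s^2\le W_s$. In that call, $h(w_s)\ge-\Phi_{s-1}$ and $h^*(-v_s)=\tilde\Phi_s$. Condition on the first $s-1$ steps, and apply (2) at the two points
$$y'=x_{s-1},\qquad y''=(W_sx^*-W_{s-1}x_{s-1})/a_s .$$
They correspond to the arguments $x_{s-1}$ and $x^*$ of $F$. Combine the two inequalities with weights $W_{s-1}/W_s$ and $a_s/W_s$, which sum to one. The same combination of $y'$ and $y''$ equals $x^*$. Using the promise $\nabla F(x^*)=0$, we obtain
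$$\mathbb E\big[W_s\Delta_s-W_{s-1}\Delta_{s-1}+\tilde\Phi_s-\Phi_{s-1}+\langle v_s,x^*\rangle+E_s\big]\le\varepsilon,$$
where
$$E_s=\frac{a_s^2}4\Big(\frac{W_{s-1}}{W_s}\|g_s-\nabla F(x_{s-1})\|_*^2+\frac{a_s}{W_s}\|g_s\|_*^2\Big).$$
For $s=1$ we have $E_1=\frac14\|\delta_1\|_*^2$. For $s\ge2$ we have $W_{s-1}/W_s\ge1/3$ and $a_s\le2a_{s-1}$, so
$$\|\delta_s\|_*^2\le24E_s+8\|v_{s-1}-a_{s-1}\nabla F(x_{s-1})\|_*^2 .$$
By Proposition 2.2, the last squared norm has expectation at most $6\varepsilon$. The claim follows. ∎

### C.3 Bound for the residual term

Let $J=\sum_{s=1}^T(\sigma'_s-\sigma_{s-1})$ be the total increase caused by jumps. The next two lemmas hold for every realization.

**Lemma C.3.** $\sum_{s=1}^T\big(\tilde\Phi_s-\Phi_{s-1}+\langle v_s,x^*\rangle\big)\ge-2\sqrt V\|J\|_*$.

*Proof.* We compare $\Phi(Y_s,\sigma'_s)$ with $\tilde\Phi_s$ one coordinate at a time.

Suppose $j$ does not jump. Then $(|Y_{s,j}|/\sigma_{s-1,j})^{p-1}\le r_j$, so the box contains the unconstrained maximizer in this coordinate. The two contributions are equal.

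Suppose $j$ jumps. By Lemma C.1, $|Y_{s,j}|\le(p+1)|v_{s,j}|\le\sigma'_{s,j}/2$. Also $\sigma'_{s,j}\ge4\sigma_{s-1,j}$. The contribution to $\Phi(Y_s,\sigma'_s)$ is therefore at most $2^{-p}\sigma'_{s,j}\le(\sigma'_{s,j}-\sigma_{s-1,j})/d$. The contribution to $\tilde\Phi_s$ is nonnegative.

Comparing $c_s$ with $c=0$ in step 5, we conclude that
$$\Phi_s+\mathcal N(c_s)/q\le\Phi(Y_s,\sigma'_s)\le\tilde\Phi_s+\langle\sigma'_s-\sigma_{s-1},\mathbf 1/d\rangle .$$
Summing over $s$ gives
$$\sum_s(\tilde\Phi_s-\Phi_{s-1})\ge\Phi_T+\frac1q\sum_s\mathcal N(c_s)-\langle J,\mathbf 1/d\rangle .$$
On the other hand, $|x^*|\le\mathbf 1$ and $\sigma_T=J+\sum_sc_s$, so
$$-\sum_s\langle v_s,x^*\rangle=\langle Y_T,x^*\rangle\le\Phi_T+\psi(x^*,\sigma_T)\le\Phi_T+\frac1q\sum_s\mathcal N(c_s)+\langle J,|x^*|\rangle .$$
Subtract, and use that $|x^*|$ and $\mathbf 1/d$ belong to $\mathcal K$. ∎

The next lemma is a discrete inequality of Landau–Kolmogorov type. If an increment of a bounded sequence is large, the increments must have changed recently.

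**Lemma C.4.** $\|J\|_*\le96p^2\big(\sum_{s=1}^T\|\delta_s\|_*^2\big)^{1/2}$.

*Proof.* Fix a coordinate that jumps at least once, and drop its index. Let $M=(\sum_t\delta_t^2)^{1/2}$, and let $s$ be the time of the last jump. Each jump at least quadruples $\sigma$, so $J\le\frac43\cdot4p|v_s|$. We show that $|v_s|\le18pM$. Put $m=12p$.

If $s\le m$, then $|g_s|\le\sum_{t\le s}2|\delta_t|/t\le3M$. Hence $|v_s|\le3mM/2=18pM$.

Now let $s>m$. For $s-m<t\le s$,
$$\Big|v_t-\frac tsv_s\Big|=a_t|g_t-g_s|\le\sum_{l=t+1}^s|\delta_l|\le\sqrt m\,M .$$
By Lemma C.1 and the jump at time $s$, we have $|Y_t|\le\sigma_{s-1}<p|v_s|$ for all $t<s$. Sum the last display over $t$. Since the coefficients $t/s$ add up to at least $m/2$,
$$\frac m2|v_s|\le|Y_{s-m}-Y_s|+m^{3/2}M\le(2p+1)|v_s|+m^{3/2}M .$$
As $2p+1\le m/4$, this gives $|v_s|\le4\sqrt m\,M\le18pM$.

Thus $J_j^2\le96^2p^4\sum_s\delta_{s,j}^2$ for every $j$. Divide by $A_{jj}$ and sum. ∎

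### C.4 Putting all together

*Proof of Theorem 2.3.* Let $Z=\sum_s\|\delta_s\|_*^2$. Sum Lemma C.2 over $s$ and apply Lemmas C.3 and C.4:
$$W_T\,\mathbb E\Delta_T\le3T\varepsilon+\mathbb E\Big[192p^2\sqrt{VZ}-\frac Z{24}\Big]\le3T\varepsilon+6\cdot192^2p^4V .$$
Since $nS^2\ge T$, we have $T\varepsilon=O(V)$. Also $W_T\ge T^2/4$, which proves the error bound. Each of the $T$ steps costs $O(nS\log(nS))$ queries, and $nS=O(n+\sqrt{nT})$. ∎

## D Proof of the lower bounds

We combine the tree described in Section 2.1 with three standard tools: chain functions with flat zones [Nes04, WS16], smoothed maxima [GN15], and polynomial designs [NW94].

### D.1 A tree of nearly disjoint blocks

Fix $T\ge3$ and an even integer $N\ge400T^3$. Later $N$ will be a sufficiently large polynomial in $T$. Put
$$\delta=\frac1{200T^2},\qquad\theta=\frac2N,$$
so that $T\theta\le\delta$ and $T^3\theta\le1$.

Let $\Omega$ be a set of at least two *labels*, with $\log|\Omega|$ at most polynomial in $N$. Each label $o$ specifies a set $S(o)\subset[N]$ of size $N/2$. Write $\xi(o)=\mathbf 1_{S(o)}/\sqrt N$. A *path* is a sequence $\omega\in\Omega^T$. Its *nodes* are the prefixes $\omega_{<t}$, for $t\in[T]$.

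Let $k_0=\lceil T\log_2|\Omega|\rceil$, and choose a prime $q\in[k_0/\theta,2k_0/\theta]$. There are at most $q^{k_0}$ nodes. Assign them distinct polynomials over $\mathbb F_q$ of degree less than $k_0$. For a node $\nu$, let $v_\nu\in\mathbb R^{q^2}$ be the indicator of the graph of its polynomial, normalized to unit length. Distinct graphs share fewer than $k_0$ points, so
$$0\le\langle v_\nu,v_{\nu'}\rangle\le\theta\qquad(\nu\ne\nu').$$

Our points $x$ are $q^2\times N$ matrices with the Frobenius norm. The dimension is polynomial in $N$. Define
$$x^\omega=\sum_{t=1}^Tv_{\omega_{<t}}\,\xi(\omega_t)^\top,\qquad\mathcal X=\operatorname{conv}\{x^\omega:\omega\in\Omega^T\}.$$
The algorithm knows $\mathcal X$. The instance is given by a uniformly random hidden path $\omega$. For this path, write
$$S_t=S(\omega_t),\qquad y_t(x)=x^\top v_{\omega_{<t}}\in\mathbb R^N .$$
Let $P_t$ be the coordinate projection onto $\operatorname{supp}(v_{\omega_{<t}})\times S_t^c$. The restriction of $y_t(x)$ to $S_t^c$ has norm at most $\|P_tx\|$. Define the diagonal matrix
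$$A^\omega=\frac1TI+\sum_{t=1}^TP_t .$$

**Lemma D.1.** *Let $\omega'$ be any path. Let $t^*$ be the first index at which it differs from $\omega$, with $t^*=\infty$ if there is none.*

1. *For every $x$, $\sum_t\|y_t(x)\|^2\le2\|x\|^2$.*
2. *$y_t(x^{\omega'})=\mathbb 1[t\le t^*]\,\xi(\om'_t)+e_t$, where the entries of $e_t$ lie in $[0,T\theta/\sqrt N]$.*
3. *$\|x\|^2\le T$ on $\mathcal X$, and $V(A^\omega)\le20$.*
4. *If a random node $\nu$ takes each value with probability at most $\theta$, then $\mathbb E\|x^\top v_\nu\|^2\le2\theta\|x\|^2$ for every fixed $x$.*

*Proof.* The Gram matrix of the $T$ vectors on a path has norm at most $1+T\theta\le2$. This proves (1), and also gives $\|x^{\omega'}\|^2\le2\sum_t\|\xi(\omega'_t)\|^2=T$.

The nodes $\omega_{<t}$ and $\omega'_{<l}$ coincide exactly when $l=t\le t^*$. This proves (2).

For $\nu'\ne\nu$, the restriction of $v_{\nu'}$ to the support of $v_\nu$ has squared norm $\langle v_\nu,v_{\nu'}\rangle\le\theta$. For $t<t^*$, the vector $\xi(\omega'_t)$ vanishes on $S_t^c$. Therefore
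$$\|P_tx^{\omega'}\|\le\mathbb 1[t=t^*]+T\sqrt\theta .$$
It follows that $\|x^{\omega'}\|^2_{A^\omega}\le1+2+2T^3\theta\le5$, which proves (3).

For (4), let $\pi$ be the law of $\nu$. The matrix $\mathbb E\,v_\nu v_\nu^\top$ has the same nonzero eigenvalues as the nonnegative matrix $(\pi_{\nu'}\langle v_\nu,v_{\nu'}\rangle)_{\nu,\nu'}$. The row sums of the latter are at most $2\theta$. ∎

For $G\subseteq[N]$ and $z\in\mathbb R^N$, let $\mu_G(z)=N^{-1/2}\sum_{j\in G}z_j$. Then $|\mu_G(z)|\le\sqrt{|G|/N}\,\|z_G\|$. We will use
$$p_t=\mu_{[N]}(y_t),\qquad b_t=\mu_{S_t^c}(y_t),\qquad\varphi(z)=\max_{0\le\lambda\le1}\Big\{\lambda(z-\delta)-\frac{\lambda^2}2\Big\}.$$
The scalar function $\varphi$ is convex, nondecreasing, 1-smooth and 1-Lipschitz. It vanishes on $(-\infty,\delta]$.

### D.2 Removing distant queries

**Lemma D.2.** *Let $\Lambda$ be convex, $A$-smooth with $A\succeq I/T$, and $2T^2$-Lipschitz, with $|\Lambda(0)|\le1$. There is a convex $43A$-smooth function $f\ge\Lambda$ with the following properties.*

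- *$f=\Lambda$ on $\mathcal X$.*
- *The pair $(f(x),\nabla f(x))$ is a fixed function of $(x,\Lambda(x),\nabla\Lambda(x))$.*
- *For $\|x\|>13T^3$, the function $f$ does not depend on $\Lambda$ and exceeds $1$.*

*Proof.* Put $L=2T^2$, $B=4TL^2$ and $\chi(x)=\|x\|^2/(2T)$. Choose a smooth function $\Theta$ with $\Theta=0$ on $(-\infty,B]$, $\Theta'=1$ on $[2B,\infty)$ and $0\le\Theta''\le2/B$. Let
$$f=\Lambda+\Theta(\chi-\Lambda).$$
We have $|\Lambda(x)|\le1+L\|x\|\le(B+\chi(x))/2$. On $\mathcal X$, where $\chi\le1/2$, this gives $\chi-\Lambda<B$ and so $f=\Lambda$. If $\chi>5B$, which holds for $\|x\|>13T^3$, then $\chi-\Lambda>2B$. In that region $f$ equals $\chi$ minus a fixed constant of size at most $2B$.

The function $f$ has a locally Lipschitz gradient. Along any line with direction $z$, its second derivative is almost everywhere
$$(1-\Theta')\,\partial_z^2\Lambda+\Theta'\,\frac{\|z\|^2}T+\Theta''\,\langle x/T-\nabla\Lambda,z\rangle^2 .$$
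All three terms are nonnegative, and the first two sum to at most $\|z\|_A^2$. The third is nonzero only if $\chi\le5B$. There $\|x/T-\nabla\Lambda\|^2\le4\chi/T+2L^2\le21B/T$, so the third term is at most $42\|z\|_A^2$. ∎

Below we construct functions $\Lambda_i$ that satisfy these hypotheses and are all minimized over $\mathbb R^d$ at $x^\omega$. The actual components $f_i$ are obtained from Lemma D.2. They have the same minimizer $x^\omega$ and the same minimum values.

An algorithm for the $f_i$ yields an algorithm for the $\Lambda_i$, with no larger error, whose queries and output have norm at most $13T^3$. Indeed, distant queries can be answered without the oracle, and a distant output can be replaced by $0$. We consider only such algorithms. By conditioning on the random seed, we may also take them to be deterministic.

### D.3 Hard instances for parts (a) and (b)

Let $N$ be a power of two. Let $\Omega$ consist of the $N-1$ nonconstant rows of the Sylvester–Hadamard matrix, and let $S(o)$ be the set of positive entries of row $o$. Then $|S(o')\setminus S(o)|=N/4$ for $o\ne o'$. All components equal
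$$\Lambda=\sum_{t=1}^T\varphi(\zeta_t),\qquad\zeta_t=\begin{cases}b_t&\text{for (a)},\\p_{t-1}-p_t,\ \text{with }p_0=\frac12,&\text{for (b)}.\end{cases}$$
This function is $2T$-Lipschitz, and $0\le\Lambda(0)\le1$. By Lemma D.1(2), $\zeta_t(x^\omega)\le T\theta\le\delta$. Hence $\Lambda(x^\omega)=0$, the global minimum.

For (a), $\Lambda$ is $A^\omega$-smooth. For (b), it is $A$-smooth with $A=I/T+\sum_t\nabla\zeta_t\nabla\zeta_t^\top$. By Lemma D.1(2), the vector $(\zeta_t)_t$ has norm at most $\frac12+T^{3/2}\theta\le1$ at every $x^{\omega'}$. Hence $V(A)\le8$.

**Lemma D.3.** *Suppose $\|y_T(x)\|\le\delta$, and in case (a) also $x\in\mathcal X$. Then $\Lambda(x)\ge1/(512T)$.*

*Proof.* We show that $\sum_t\zeta_t(x)\ge1/8$. In case (b), the sum is $\frac12-p_T(x)$.

In case (a), write $x$ as a convex combination of the points $x^{\omega'}$. All $p_t$ and $b_t$ are nonnegative at these points, and $p_T(x^\omega)\ge1/2$. The weight of $x^\omega$ is therefore at most $2\delta\le1/2$. Each other point has $b_{t^*}(x^{\omega'})\ge1/4$. This proves the bound on the sum.

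Jensen's inequality now gives $\Lambda(x)\ge T\varphi(1/(8T))\ge1/(512T)$. ∎

**Lemma D.4.** *If $N$ is a large enough polynomial in $T$, an algorithm making at most $T-2$ queries outputs $\hat x$ with $\|y_T(\hat x)\|\le\delta$ with probability at least $1/2$.*

*Proof.* Consider a simulated run. Query $k$ is answered using only the terms $t\le k$ of $\Lambda$ in case (a), and only the terms $t\le k+1$ in case (b). These terms depend only on $\omega_{\le k}$. The $k$-th query point $x_k$ is therefore a function of $\omega_{<k}$. Treat the output as $x_{T-1}$.

For $t>k$, and given $\omega_{<k}$, the node $\omega_{<t}$ takes each value with probability at most $1/(N-1)\le\theta$. Apply Lemma D.1(4), Markov's inequality and a union bound. With probability $1-\operatorname{poly}(T)/N$,
$$\|y_t(x_k)\|\le\delta/3\qquad\text{for all }k<t\le T .$$
On this event every omitted term has argument less than $\delta$, so it has zero value and zero gradient. By induction, the simulated run equals the true run. ∎

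Thus $T-2$ queries leave expected error at least $1/(1024T)$.

### D.4 Hard instances for part (c)

Put
$$n'=\min\{n,T\},\qquad m=2\big\lfloor\sqrt{T/n'}\big\rfloor,\qquad K=n'm,\qquad\rho=\frac1{1000T^2}.$$
Then $\sqrt{n'T}\le K\le2T$ and $Km\le4T$. Let $N$ be a multiple of $2K$. A label now consists of two things:

- an ordered partition of $[N]$ into a set $S$ of size $N/2$ and $K$ *groups* $G_{i,r}$, for $i\in[n']$ and $r\in[m]$, each of size $N/(2K)$;
- an additional number in $[N]$, called the *tag*.

Let $G_{t,i,r}$ be the groups of $\omega_t$. Define $u_{t,i,0}=0$ and $u_{t,i,r}=2K\mu_{G_{t,i,r}}(y_t)$, so that $\sum_{i,r}u_{t,i,r}=2Kb_t$. The stiff part of the instance consists of the chains
$$C_i=\frac1{8K}\sum_{t=1}^T\sum_{r=1}^m\varphi(u_{t,i,r}-u_{t,i,r-1}),\qquad i\in[n'].$$

The remaining part is a function of $y=(y_1,\dots,y_T)\in\mathbb R^{NT}$. Let $p_t^-=\mu_{[N]}(\max\{-y_t,0\})$, and define the convex functions
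$$\ell_0=-\frac14,\qquad\ell_t=-p_t+2p_t^--3\sum_{l<t}b_l-t\delta\quad(t\in[T]),$$
$$H=\rho\max_{0\le t\le T}\ell_t,\qquad M(y)=\min_{\tilde y}\Big\{H(\tilde y)+\frac{\|\tilde y-y\|^2}{4T}\Big\}.$$
Give the $n$ components *types* in $[n']$ cyclically, so that each type has frequency at least $1/(2n')$. A component of type $i$ is
$$\Lambda_i(x)=M(y(x))+C_i(x).$$

**Lemma D.5.** *Each $\Lambda_i$ satisfies the hypotheses of Lemma D.2 with $A=A^\omega$, and attains its global minimum $-\rho/4$ at $x^\omega$. If $\|y_T(x)\|\le\delta$, then the average of the components at $x$ is at least $-\rho/8$.*

*Proof.* The function $H$ is $3\rho\sqrt T$-Lipschitz. Its Moreau envelope $M$ is therefore convex, $3\rho\sqrt T$-Lipschitz and $\frac1{2T}I$-smooth, and it satisfies
$$\max\{-\rho/4,\ H-9T^2\rho^2\}\le M\le H .$$
By Lemma D.1(1), $M(y(x))$ is $\frac1TI$-smooth in $x$.

Each $u_{t,i,r}$ is linear, and its square is at most $2K$ times the squared norm of $y_t$ on $G_{t,i,r}$. The second derivative of $C_i$ in a direction $z$ is thus at most
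$$\frac4{8K}\sum_{t,r}u_{t,i,r}(z)^2\le\sum_t\|P_tz\|^2 .$$
So $\Lambda_i$ is $A^\omega$-smooth. The Lipschitz constant of $C_i$ is at most $2Tm\sqrt{2K}/(8K)\le T^2$, and that of $M(y(x))$ is at most $1$. Also $|\Lambda_i(0)|\le\rho/4$.

At $x^\omega$, Lemma D.1(2) gives $y_t\ge0$, $p_t\ge1/2$ and $0\le u_{t,i,r}\le T\theta\le\delta$. Hence $C_i=0$ and $H=M=-\rho/4$ there. These are the smallest possible values.

For the last claim, put $\lambda=24K\rho\le1$. In the definition of $\varphi$, use the multiplier $\lambda(m-r+1)/m$ for the $r$-th term. Summation by parts gives
$$\sum_{r=1}^m\varphi(u_{t,i,r}-u_{t,i,r-1})\ge\frac\lambda m\sum_{r=1}^mu_{t,i,r}-m\lambda\delta-\frac{m\lambda^2}2 .$$
Apply this for $t<T$ and discard the nonnegative terms with $t=T$. The average of the chains over all components is at least
$$\frac1{2n'}\sum_{i=1}^{n'}C_i\ge3\rho\sum_{t<T}b_t-\frac32mT\rho\delta-18KmT\rho^2 .$$
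Add $M\ge\rho\ell_T-9T^2\rho^2$. The terms $b_t$ cancel. Using $p_T\le\delta$, $m\le2T$ and $Km\le4T$, the average of the components is at least
$$-\rho\delta(1+T+3T^2)-81T^2\rho^2\ge-0.025\rho-0.081\rho\ge-\rho/8 .\qquad∎$$

**Lemma D.6.** *If $N$ is a large enough polynomial in $T$, an algorithm making at most $(T-2)K/2$ queries outputs $\hat x$ with $\|y_T(\hat x)\|\le\delta$ with probability at least $1/2$.*

*Proof.* We define a simulated run, identify a likely event, and show that on this event the simulated answers are correct.

*The simulation.* There are phases $t=1,\dots,T-2$, each with $K/2$ queries. At the start of phase $t$, exactly $\omega_{<t}$ has been revealed. A query $x$ to a component of type $i$ reveals the first unrevealed group among $G_{t,i,1},\dots,G_{t,i,m}$, if there is one. It is answered with a truncated function:

- $M$ is replaced by the Moreau envelope of $H_t=\rho\max_{0\le l\le t}\ell_l$;
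- $C_i$ keeps its terms from levels below $t$, and the terms from level $t$ whose groups are now revealed.

The answer depends only on revealed information. At the end of the phase, all of $\omega_t$ is revealed.

*The likely event.* Consider a query $x$ in phase $t$, and condition on the history before it. Let $y=y(x)$, and let $\tilde y$ be the minimizer that defines the Moreau envelope of $H_t$ at $y$. Then $\tilde y_l=y_l$ for $l>t$, and $\|\tilde y-y\|\le6\rho T^{3/2}\le1$. Both $y_t$ and $\tilde y_t$ are determined by the history.

Let $U\subseteq[N]$ be the complement of the level-$t$ groups revealed before this query. Then $|U|\ge3N/4$. The conditional law of the remaining partition of $U$ is uniform. Let $G$ be $S_t$ or an unrevealed group, and let $z\in\{y_t,\tilde y_t\}$. Sampling without replacement gives
$$\mathbb E\,\mu_G(z)=\frac{|G|}{|U|}\mu_U(z),\qquad\operatorname{Var}\mu_G(z)\le\frac{\|z\|^2}N .$$
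The tag of $\omega_t$ is still uniform, so Lemma D.1(4) applies to every node $\omega_{<l}$ with $l>t$.

Put $\eta=\delta/(20T)$. Apply the Markov and Chebyshev inequalities and a union bound. With probability $1-\operatorname{poly}(T)/N$, at every query and for all such $l$, $G$ and $z$,
$$\|y_l\|\le\eta,\qquad\Big|\mu_G(z)-\frac{|G|}{|U|}\mu_U(z)\Big|\le\eta. \tag{7}$$
The simulated output depends only on $\omega_{\le T-2}$, so we may include $\|y_T(\hat x)\|\le\eta$ in this event.

*The chains are answered correctly.* An omitted term of $C_i$ at a level above $t$ has argument at most $2\sqrt{2K}\,\eta<\delta$. An omitted term at level $t$ involves two groups of equal size that were both unrevealed before the query. By (7), its argument is at most $4K\eta<\delta$. All omitted terms therefore have zero value and zero gradient.

*The envelope is answered correctly.* Evaluate all quantities at $\tilde y$, and write $z=\tilde y_t$. By (7),
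$$p_t-3b_t=3\mu_{S_t}(z)-2\mu_{[N]}(z)\le\Big(\frac{3N}{2|U|}-2\Big)\mu_U(z)-2\mu_{U^c}(z)+3\eta\le2p_t^-+3\eta .$$
The last step holds because both coefficients lie in $[-2,0]$. For $l>t$, it follows that
$$\ell_l-\ell_t=(-p_l+2p_l^-)-3\sum_{t<k<l}b_k+(p_t-3b_t-2p_t^-)-(l-t)\delta\le3T\eta-\delta<0 .$$
Hence $H(\tilde y)=H_t(\tilde y)$. Since $H\ge H_t$ everywhere, $\tilde y$ is also the minimizer that defines $M(y)$. The two envelopes thus have the same value at $y$ and the same gradient $(y-\tilde y)/(2T)$.

By induction, the simulated run equals the true run on the likely event. ∎

Thus $(T-2)K/2$ queries leave expected error at least $\rho/16$.

### D.5 Putting all together

*Proof of Theorem 2.4.* After Lemma D.2, every instance above has squared diameter at most $43\cdot20=860$ in its norm. Its dimension is polynomial in $T$. Multiply the components by $V/860$.

For (a) and (b), $T-2$ queries leave expected error at least $V/(860\cdot1024\,T)$. For large $\kappa$, take $T$ to be a small constant multiple of $\kappa$. This gives the lower bound $\Omega(\kappa)$.

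For (c), $(T-2)K/2$ queries leave expected error at least $V/(860\cdot16000\,T^2)$. For large $\kappa$, take $T$ to be a small constant multiple of $\sqrt\kappa$. Since $K\ge\sqrt{T\min\{n,T\}}$, this gives the lower bound
$$\Omega\big(\min\{T^2,\sqrt n\,T^{3/2}\}\big)=\Omega\big(\min\{\kappa,\sqrt n\,\kappa^{3/4}\}\big).$$
In each case the expectation is over $\omega$ as well as the algorithm's seed, so some fixed $\omega$ is at least as hard.

It remains to prove the term $n$, by a standard argument. Let $\mathcal X=[-1,1]$ and $a=V/4$. Choose $i^*\in[n]$ and $s\in\{-1,1\}$ uniformly, and put
$$f_i(x)=\frac a2x^2-nasx\,\mathbb 1[i=i^*].$$
The global minimizer is $s\in\mathcal X$, and the error at $x$ is $\frac a2(x-s)^2$. An algorithm making at most $n/2$ queries misses $i^*$ with probability at least $1/2$. On that event its output is independent of $s$. Its expected error is therefore at least $a/4=V/16>\epsilon$. This bound applies in all three cases, and it also covers bounded $\kappa$. Taking the larger of the two lower bounds completes the proof. ∎
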